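# The Exact Price of Few Rounds in Group Testing with Untrusted Advice

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine-learned advice can reduce the number of group tests needed to find malicious users in a vehicle-to-grid (V2G) system. The scheme of Wu, Wang and Li tolerates wrong advice, but it is fully adaptive and treats users as independent. We determine what can be guaranteed with $r$ rounds of tests when the advice is an arbitrary, untrusted joint distribution $Q$. Suppose that at most $d=n^\theta$ of $n$ users are malicious, and ask that every malicious set $S$ be found with $\alpha\log_2(1/Q(S))+\beta$ tests. For fixed $r$ and $\alpha\ge1$, the least $\beta$ achievable for all $Q$ is

$$\beta=(1+o(1))\,\frac{d\log_2(n/d)}{1+\alpha+\dots+\alpha^{r-1}}.$$

The same algorithm never exceeds the counting bound by more than a factor $1+o(1)$. It misclassifies $o(d)$ users, and none if $\theta$ is small or one short round is added. The converse holds even for perfect advice. It follows that $\Theta(\log\log n)$ rounds are necessary and sufficient for constant $\alpha>1$ and $\beta=O(d)$. We also determine the exponent of the deterministic trade-off: a deterministic algorithm needs $2r+1$ rounds to match $r$ randomized rounds.

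## 1 Introduction

A V2G system relies on electric vehicles (EVs) to deliver the energy that their drivers have promised. Wu, Wang and Li [1] proposed finding the drivers who fail to do so by group testing. A substation sensor reports whether a chosen group contains a malicious EV, and a machine learning (ML) model trained on charging histories suggests whom to suspect. Since the model may be wrong, the testing scheme should gain from good advice and lose little from bad advice.

Two directions are left open in [1]: using richer ML models, and dispensing with full adaptivity. A richer model predicts which drivers misbehave *together*, for example because they belong to one fleet. Less adaptivity means that tests are scheduled in a few batches. This paper treats both at once and finds the resulting fundamental limit, including its leading constant.

### 1.1 Previous Work

For a trusted independent prior of entropy $H$, the Laminar Algorithm of Li et al. [2] uses $2H+O(d)$ tests on average. Kealy, Johnson and Piechocki [3] reach the leading constant 1 under conditions on the prior. The scheme of [1] accepts untrusted independent predictions. Its regret against roughly twice the optimum is $O(d)$ for correct advice and $O(d\log n)$ in general. For a trusted correlated prior, Nikpey, Sarkar and Saeedi Bidokhti [4] obtain $O(H+d)$ tests. None of these algorithms restricts the number of rounds. When the sequence of tests is fixed in advance, the bound in [4] becomes $O(dH+d\log n)$.

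Few-round algorithms are known when the malicious set is promised to lie in a family $E$. Gonen, Langberg and Sprintson [5] use $O(d\log|E|)$ tests in one round. De Bonis [6] reduces the factor $d$ to a fractional power of $d$ with more rounds, by repeatedly shrinking the undetermined part of the set. We use that idea, but we have no promise from which to compute how far that part has shrunk.

Without advice, one random round attains the counting bound for approximate recovery, and for exact recovery when $\theta\le1/3$ [7]. The case $r=1$ of our Theorem 1 is essentially this result. Two rounds attain the bound for exact recovery at every $\theta$ [8], and two deterministic rounds attain it up to a constant factor [9].

Several tools have precedents. Lemma 2 is a PAC-Bayesian argument in the style of McAllester [10]. Growing budgets appear in online bidding [11], and trading rounds for redundancy appears in interactive Slepian–Wolf coding [12]. The last steps of our deterministic adversary resemble the argument of Damaschke and Sheikh Muhammad [13] for an unknown number of defectives.

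### 1.2 Contributions

(1) We give an $r$-round algorithm, SST, for arbitrary untrusted advice. It sizes each batch by how surprising the previous batch was (Theorem 1). (2) We prove a converse with the same leading constant (Theorem 2), which determines the trade-off for every fixed number of rounds (Corollary 1). (3) We show that $\Theta(\log\log n)$ rounds are necessary and sufficient for an additive loss of $O(d)$. With that many rounds, the factor 2 of [1, 2] and the constant factor of [4] can be replaced by any constant above 1, with nearly optimal robustness (Corollary 2). (4) We determine the deterministic trade-off up to logarithmic factors in $\alpha$ (Theorem 3).

## 2 Problem Formulation

Logarithms are to base 2, except for $\ln$. Fix $\theta\in(0,1)$, let $n$ be large, and put

$$d=\lfloor n^\theta\rfloor,\qquad D=d\log(n/d),\qquad G_r(\alpha)=1+\alpha+\dots+\alpha^{r-1}.$$

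**Detection model.** The malicious users form an unknown set $S\in\mathcal S:=\{A\subseteq[n]:|A|\le d\}$. A test is a subset of $[n]$, and it is positive if it meets $S$. An *$r$-round algorithm* performs $r$ batches of tests and outputs $\widehat S$. The size and contents of a batch may depend on the outcomes of earlier batches. Let $T$ be the total number of tests.

A set is *consistent* if it would have produced the observed outcomes. A user is *cleared* if it lies in a negative test. Since $\log|\mathcal S|=(1+o(1))D$, about $D$ tests are necessary in the worst case.

### 2.1 Untrusted Joint Predictions

The advice is an arbitrary distribution $Q$ on $\mathcal S$. Its loss on the true set is

$$\ell(S)=\log\frac1{Q(S)}\in[0,\infty].$$

We assume no relation between $Q$ and $S$. If $S$ has law $P$, then $\mathbb E\,\ell(S)=H(P)+D_{\rm KL}(P\|Q)$, the entropy plus the prediction error. Independent predictions as in [1] are included by conditioning their product law on $|S|\le d$, which can only decrease $\ell$.

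### 2.2 Performance Benchmarks

**Definition 1.** An algorithm is *$(\alpha,\beta)$-competitive* for $Q$ if, for every $S\in\mathcal S$, with probability at least $1-1/\log n$,

$$T\le\alpha\,\ell(S)+\beta\qquad\text{and}\qquad|\widehat S\,\triangle\,S|\le d/\log n.$$

It is *exact* if the second condition can be replaced by $\widehat S=S$. It is *$R$-robust* if $T\le R$ always.

Here $\alpha$ is the price per bit of entropy or prediction error. The term $\beta$ is a pointwise analogue of the $\kappa$-regret of [1], with $\alpha$ in the role of $\kappa$.

**Definition 2.** The *minimax regret* $\beta_r^*(\alpha)$ is the infimum of those $\beta$ for which every $Q$ admits an $(\alpha,\beta)$-competitive $r$-round algorithm.

## 3 Detecting Malicious Users in Few Rounds

### 3.1 Warm-Up: Why Not Just Add Tests Until One Candidate Remains?

If tests were random parity checks, each would eliminate any wrong candidate with probability $1/2$. About $\ell(S)$ tests would then make $S$ the most likely survivor. Group tests behave differently. If a candidate differs from $S$ in only $a$ of its $d$ users, a random test separates the two with probability $O(a/d)$, because the shared users mask the difference.

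The remedy is to set the likely malicious users aside. If only $t$ malicious users remain, groups can be $d/t$ times larger and the masking is weaker. This requires a valid upper bound on $t$, and the advice cannot be trusted to supply one.

### 3.2 Our Solution: Measuring the Surprise

The algorithm can observe the *surprise* $I$ of a round, which is the number of bits by which the $Q$-mass of the candidates falls. Suppose the round used $b$ tests per possible remaining malicious user. We show that a sample from the posterior then misses at most about $I/b$ of these users. This holds for every $S$ and every $Q$, so the bound is valid even for wrong advice.

Algorithm 1 multiplies $b$ by $\alpha$ in each round. The next batch therefore has about $\alpha I$ tests, and the surprises sum to at most $\ell(S)$. Meanwhile each remaining user receives $b$ bits of information per round, and is determined once these add up to $\log(n/d)$.

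> **Algorithm 1: Surprise-Scheduled Testing (SST)**
>
> **Input:** $Q,r,\alpha,\beta,\varepsilon$. Put $\eta=\varepsilon/10$, $\xi=\eta^2/8$, $b_j=\alpha^{j-1}\beta/d$ and $t_{\min}=d/\log^2n$. Start with $t_1=d$, $X_1=\emptyset$ and $V_0=\mathcal S$.
>
> **For** $j=1,\dots,r$:
> 1. Perform $\lceil b_jt_j\rceil$ random tests. Each contains each user outside $X_j$ independently with probability $1-2^{-1/t_j}$.
> 2. If $j=r$, also test every user of $X_r$ individually in the same batch. Output a smallest set consistent with all tests, and stop.
> 3. Let $V_j$ consist of the consistent sets $A\in V_{j-1}$ with $|A\setminus X_j|\le t_j$.
> 4. If $Q(V_j)=0$, put $X_{j+1}=X_j$ and $t_{j+1}=t_j$. Otherwise let $I_j=\log\big(Q(V_{j-1})/Q(V_j)\big)$, draw $A_j\sim Q(\cdot\mid V_j)$, and put
> $$X_{j+1}=X_j\cup A_j,\qquad t_{j+1}=\min\Big\{t_j,\ \max\Big\{t_{\min},\ 2^{-\xi b_j}t_j,\ \frac{I_j+2\log n}{(1-\eta)b_j}\Big\}\Big\}.$$

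## 4 Theoretical Results

### 4.1 The Exact Regret

**Theorem 1 (Achievability).** *Fix $\varepsilon\in(0,1)$. There are $C=C(\varepsilon)$ and $c=c(\varepsilon,\theta)>0$ such that the following holds for large $n$. Suppose that $r\le\sqrt{\log n}$, $\alpha\ge1$, and*

$$\beta\ge Cd\log(2\alpha),\qquad(1+\varepsilon)D\le\beta\,G_r(\alpha)\le d\log^2n.$$

*Then SST is $(1+\varepsilon)\beta G_r(\alpha)$-robust. For every $Q$ and every $S\in\mathcal S$, with probability at least $1-n^{-c}$:*

- *(a) $T\le(1+\varepsilon)(\alpha\ell(S)+\beta)$;*
- *(b) $|\widehat S\triangle S|\le2d/\log^3n$;*
- *(c) $\widehat S=S$, provided that $\alpha^{r-1}\beta\ge(2+\varepsilon)d\log d$;*
- *(d) in every case, one further round of at most $2d$ tests identifies $S$.*

**Theorem 2 (Converse).** *Let $n$ be large, $\alpha\ge1$, $\beta\ge0$, and*

$$(\beta+5\alpha\log n)\,G_r(\alpha)\le D-3d.$$

*There is a distribution $Q$ such that, when $S$ is drawn from $Q$ itself, every randomized $r$-round algorithm satisfies*

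$$\Pr\big[\,T>\alpha\ell(S)+\beta\ \text{ or }\ |\widehat S\triangle S|>d/\log n\,\big]\ge\frac1{8r}.$$

**Corollary 1 (Exact trade-off).** *For fixed $r\ge1$ and $\alpha\ge1$,*

$$\beta_r^*(\alpha)=(1+o(1))\,D/G_r(\alpha).$$

*This value is attained by a $(1+o(1))D$-robust algorithm. The algorithm is exact if $2\theta/(1-\theta)\le\alpha^{r-1}/G_r(\alpha)$.*

*Proof.* Theorem 2 gives the lower bound. For the upper bound, apply Theorem 1 with $\beta=(1+\varepsilon)D/G_r(\alpha)$. With the stated probability,

$$T\le(1+\varepsilon)\min\{\alpha\ell(S)+\beta,\ (1+\varepsilon)D\}\le\alpha\ell(S)+\beta+2\varepsilon D.$$

The condition on $\theta$ implies the condition in (c). Now let $\varepsilon\to0$ slowly. ∎

For example, recovery is exact whenever $\alpha\ge2$ and $\theta\le1/5$. Some restriction is unavoidable: for $r=1$, exact recovery needs asymptotically more than $D$ tests once $\theta>\ln2/(1+\ln2)$ [8].

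**Corollary 2 (Rounds needed for regret $O(d)$).** *Fix $\alpha>1$ and $\delta>0$. For every $Q$ there is an exact, $(\alpha,O(d))$-competitive, $(1+\delta)D$-robust algorithm with $O(\log\log n)$ rounds. Being $(O(1),O(d))$-competitive for every $Q$ requires $\Omega(\log\log n)$ rounds.*

*Proof.* Choose $\varepsilon\in(0,1)$ with $(1+\varepsilon)^2<\min\{\alpha,1+\delta\}$. Take $\beta=2Cd$ and $r=1+\lceil\log\log n/\log(1+\varepsilon)\rceil$. By continuity, some $\alpha'\in[1,1+\varepsilon]$ satisfies $\beta G_r(\alpha')=(1+\varepsilon)D$. Apply Theorem 1 with $\alpha'$, including part (d). Conversely, Theorem 2 forces $r\alpha^{r-1}\ge G_r(\alpha)=\Omega(\log n)$ for any constant $\alpha$ when $\beta=O(d)$. ∎

### 4.2 Deterministic Algorithms

The scheme of [1] is deterministic, so its guarantee does not depend on hiding random choices from the drivers. With few rounds, determinism has a substantial cost.

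**Theorem 3.** *Fix $r\ge3$. There are $C,c>0$, depending only on $r$ and $\theta$, such that the following holds for large $n$, $2\le\alpha\le\log^2n$ and $d\le\beta\le D$.*

- *(a) If $\alpha^{(r-3)/2}\beta\ge D$, then for every $Q$ some deterministic $r$-round algorithm identifies every $S\in\mathcal S$ with $T\le C\min\{(\alpha\ell(S)+\beta)\log\alpha,\ D\}$.*
- *(b) If $\alpha^{(r-3)/2}\beta\le cD$, then for some $Q$ no deterministic $r$-round algorithm identifies every $S\in\mathcal S$ with $T\le\alpha\ell(S)+\beta$.*

In particular, in this range of $\alpha$, three deterministic rounds cannot guarantee regret $o(D)$.

## 5 Best-of-Both-Worlds Performance of SST

Theorem 2 uses perfect advice and demands no robustness. Theorem 1 matches it with arbitrary advice and optimal robustness. To first order, distrust therefore adds nothing to the minimax regret of randomized algorithms, and the whole regret is due to the limit on rounds. The limiting values of $\beta_r^*(\alpha)/D$ are as follows.

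| | $r=1$ | $r=2$ | $r=3$ | general $r$ |
|---|---|---|---|---|
| $\alpha=1$ | $1$ | $1/2$ | $1/3$ | $1/r$ |
| $\alpha=2$, as in [1] | $1$ | $1/3$ | $1/7$ | $1/(2^r-1)$ |

To compare randomized and deterministic algorithms, fix $r$ and ask for exact recovery with $\beta=D/K$, where $K\to\infty$ and $\beta\ge d(\log\log n)^2$. The least possible $\alpha$ is

$$\Theta\big(K^{1/(r-1)}\big)\ \text{ if randomized }(r\ge2),\qquad K^{2/(r-3)+o(1)}\ \text{ if deterministic }(r\ge4).$$

The lower bounds are Theorems 2 and 3(b). For the first upper bound, use Theorem 1(c) with $\varepsilon=1/2$, additive term $\beta/2$, and $\alpha^{r-1}\beta=6d\log n$. For the second, use Theorem 3(a) with additive term $\beta/(3C\log K)$. Thus $2r+1$ deterministic rounds are necessary and sufficient to match the exponent of $r$ randomized rounds.

## 6 Conclusion

With $r$ rounds and arbitrary untrusted advice, the optimal guarantees lie on the curve $\beta\,G_r(\alpha)\sim d\log(n/d)$, and optimal robustness comes at no further cost.

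Three limitations remain. First, we count only tests: evaluating $Q(V_j)$, sampling and decoding may take exponential time. Second, the converse is minimax and uses correlated advice, so particular models may allow smaller regret. Third, the sharp constant concerns high-probability bounds on $T$. For bounds on $\mathbb E\,T$, Markov's inequality gives the converse only with $\alpha$ and $\beta$ multiplied by $O(r)$. The sharp constant for exact recovery at large $\theta$ without the extra round is also open for $r\ge2$.

## Appendix A: Useful Lemmas

Lemmas 1 and 2 share the following setting. Let $\eta\in(0,1)$, $\xi=\eta^2/8$, $b\ge3/\xi$ and $t\ge1$. Fix sets $S,X$ with $|S\setminus X|\le t$, and a number $a_0\in[2^{-\xi b}t,\,t]$. Draw $B=\lceil bt\rceil$ tests, each containing each user outside $X$ independently with probability $1-2^{-1/t}$. Write $a(A)=|S\setminus(A\cup X)|$. The *columns of $S$* are the test memberships of the users in $S$.

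**Lemma 1.** *There is an event $\mathcal G$, determined by the columns of $S$, with $\Pr[\mathcal G]\ge1-3\cdot2^{-a_0}$, on which every $A$ with $a(A)\ge a_0$ satisfies*

$$\Pr[A\text{ gives the same outcomes as }S\mid\text{columns of }S]\le2^{-(1-\eta)b\,a(A)}.$$

*Proof.* Delete the users of $X$, so that $|S|\le t$. Let $N_0$ count the tests that miss $S$. Its mean is $B2^{-|S|/t}\ge B/2$.

For $R\subseteq S$ of size $a\ge1$, put $w=2^{a/t}-1$. Then $(a/t)\ln2\le w\le1$. Let $N(R)$ count the tests that meet $R$ and miss $S\setminus R$. Its mean is $B2^{-|S|/t}w\ge Bw/2$.

Let $\mathcal G$ be the event that $N_0\ge(1-\eta)B/2$ and that $N(R)\ge(1-\eta)Bw/2$ whenever $|R|\ge a_0$. By Chernoff's bound, the first condition fails with probability at most $e^{-\eta^2B/4}\le2^{-a_0}$. A given $R$ fails with probability at most $e^{-\eta^2Bw/4}\le2^{-2\xi ab}$. There are at most $(et/a)^a\le(e2^{\xi b})^a$ sets $R$ of size $a\ge a_0$, and $e2^{-\xi b}\le1/2$. Summing over $a$ gives the bound on $\Pr[\mathcal G]$.

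Now fix columns in $\mathcal G$ and put $R=S\setminus A$. Each test misses $A\setminus S$ independently with some probability $z$. For the outcomes to agree, $A\setminus S$ must miss the $N_0$ negative tests and meet the $N(R)$ tests above. This has probability

$$z^{N_0}(1-z)^{N(R)}\le\big(z(1-z)^w\big)^{(1-\eta)B/2}.$$

The maximum of $z(1-z)^w$ on $[0,1]$ is $(1+w)^{-1}(1+1/w)^{-w}$. It is at most $(1+w)^{-2}$, because

$$w\ln(1+1/w)-\ln(1+w)=w\ln(1/w)-(1-w)\ln(1+w)\ge w(1-w)-(1-w)w=0.$$

The probability is therefore at most $(1+w)^{-(1-\eta)B}\le2^{-(1-\eta)ab}$. ∎

**Lemma 2 (Surprise bounds the number of missed users).** *Let $\nu$ be a distribution on sets, fixed before the tests are drawn. Let $V$ be any family, determined by the tests, of sets giving the same outcomes as $S$. If $\nu(V)>0$, put $I=\log(1/\nu(V))$ and draw $A\sim\nu(\cdot\mid V)$. Then*

$$\Pr\Big[\mathcal G,\ \nu(V)>0,\ a(A)>\max\Big\{a_0,\frac{I+2\log n}{(1-\eta)b}\Big\}\Big]\le n^{-2}.$$

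*Proof.* Let $Z=2^{(1-\eta)b\,a(A)-I}$ if $\mathcal G$ holds, $\nu(V)>0$ and $a(A)\ge a_0$. Otherwise let $Z=0$. The factor $2^{-I}$ cancels the normalization of the posterior, so Lemma 1 gives

$$\mathbb EZ=\sum_{A':\,a(A')\ge a_0}\nu(A')\,2^{(1-\eta)b\,a(A')}\Pr[\mathcal G,\ A'\in V]\le1.$$

On the event in question $Z>n^2$. Apply Markov's inequality. ∎

The next two lemmas serve the deterministic results.

**Lemma 3.** *Let $L$ assign weights to subsets of $[n]$, with $\sum_A2^{-L(A)}\le1/2$. For every set $X$, real $t\ge1$ and integer $B\ge1$, there are $B$ tests avoiding $X$ with the following property. If $|A\setminus X|\le t$, $L(A)\le B/16$, and $A'$ gives the same outcomes as $A$, then*

$$|A'\setminus(A\cup X)|\le8t\,(L(A)+L(A'))/B.$$

*Proof.* Put each user outside $X$ in each test independently with probability $1/(2t)$. Each test misses such an $A$ with probability at least $1/2$. Hence fewer than $B/4$ tests miss it with probability at most $e^{-B/16}\le2^{-L(A)}$.

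Given that at least $B/4$ tests miss $A$, they all miss $a$ further users outside $X$ with probability at most $e^{-aB/(8t)}$. For a pair violating the inequality, this is at most $2^{-L(A)-L(A')}$. The total failure probability is at most $1/2+1/4<1$. ∎

This yields the following known fact [9]. For real $k\ge1$ there is a *screen of order $k$*: a list of $\lceil80k\log n\rceil$ tests avoiding $X$ such that, if some consistent set has at most $k$ users outside $X$, then at most $2k$ users outside $X$ are uncleared.

To see this, take $L(A)=2(|A|+1)\log n$ and $t=k$. Let $A$ be the part of the consistent set outside $X$, and let $A'$ be the set of uncleared users outside $X$. Then $a=|A'\setminus A|$ satisfies $a\le(4k+a)/5$, so $a\le k$.

**Lemma 4.** *Let $n\ge3$, let $k\ge1$ and $0\le B\le n$ be integers, and let $\sigma\ge0$. There is a family $F$ of at most $n^32^{k\sigma}$ sets, each of size at most $k$, with the following property. For every $U\subseteq[n]$ with $|U|\ge n2^{-\sigma}$ and every list of at most $B$ tests, some $A\in F$ satisfies*

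$$A\subseteq U\qquad\text{and}\qquad|U_A|\ge2^{-(B+1)/k}|U|,$$

*where $U_A$ is the set of users of $U$ lying in no test that misses $A$.*

*Proof.* Pad the list to length $B$ with empty tests. Let $A$ consist of $k$ independent uniform users. Then $A\subseteq U$ with probability at least $2^{-k\sigma}$. Condition on this.

The set $U_A$ contains $A$ and depends only on the outcome vector of $A$. Hence an outcome vector for which $U_A$ is too small occurs with probability at most $2^{-(B+1)}$. There are $2^B$ vectors, so $A$ has both properties with unconditional probability at least $2^{-k\sigma}/2$.

Take $\lceil2^{k\sigma+1}n(B+1)\rceil$ independent copies of $A$. They all fail with probability at most $e^{-n(B+1)}$, and there are at most $2^{n(B+1)}$ choices of $U$ and the tests. ∎

## Appendix B: Proof of Theorem 1

Take $C=(3+\log(1/\eta))/\xi$. Since $b_j\ge C\log(2\alpha)$,

$$b_j\ge3/\xi,\qquad b_j\ge1/\eta,\qquad\alpha2^{-\xi b_j}\le\eta.\tag{1}$$

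Put $a_*=d/\log^3n$. Note that $t_{\min}\le t_j\le d$ always.

**Step 1: The bounds $t_j$ are valid.** Let $\mathcal H_j$ be the event $|S\setminus X_j|\le t_j$. Clearly $\mathcal H_1$ holds. Given a history satisfying $\mathcal H_j$, let $\mathcal G_j$ be the event of Lemma 1 for round $j$, with

$$a_0=\max\{a_*,\,2^{-\xi b_j}t_j\}.$$

If $Q(V_j)=0$, nothing is updated and $\mathcal H_{j+1}$ holds. When $Q(V_{j-1})>0$, apply Lemma 2 with $\nu=Q(\cdot\mid V_{j-1})$ and $V=V_j$. Since $a_*\le t_{\min}$ and $X_j\subseteq X_{j+1}$, the probability that $\mathcal G_j$ holds and $\mathcal H_{j+1}$ fails is at most $n^{-2}$.

The event $\mathcal E$ that all $\mathcal H_j$ and all $\mathcal G_j$ hold therefore has probability at least $1-r(3\cdot2^{-a_*}+n^{-2})$.

**Step 2: The number of tests.** Put $W_j=b_jt_j$ and $W=\sum_jW_j$. Since $A_j\in V_j$, we have $|X_r|\le\sum_jt_j\le\eta W$. Hence

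$$T\le(1+\eta)W+r.$$

Always $W\le d\sum_jb_j=\beta G_r(\alpha)$, which proves robustness.

For (a) we may assume $Q(S)>0$. On $\mathcal E$ we have $S\in V_{r-1}$, so

$$\sum_{j<r}I_j=\log\frac1{Q(V_{r-1})}\le\ell(S).$$

We have $W_1=\beta$. The update rule and (1) give

$$W_{j+1}\le b_{j+1}t_{\min}+\eta W_j+\frac{\alpha(I_j+2\log n)}{1-\eta}.$$

Here $\sum_jb_jt_{\min}=\beta G_r(\alpha)/\log^2n\le d$. If $r\ge2$, then $\alpha\le G_r(\alpha)\le\log^2n$, so $\alpha(r-1)\log n=o(d)$. Summing over $j$ gives

$$(1-\eta)W\le\beta+d+\frac{\alpha\ell(S)}{1-\eta}+o(d).$$

As $d\le\eta\beta$,

$$T\le\frac{(1+\eta)(1+2\eta)}{(1-\eta)^2}\,(\alpha\ell(S)+\beta)\le(1+\varepsilon)(\alpha\ell(S)+\beta).$$

**Step 3: Large errors.** Call $A$ an *$a$-rival* if $|S\setminus A|=a$ and $|A\setminus S|\le a$. There are at most $(ed/a)^a(en/a)^a$ of them. Since $|\widehat S|\le|S|$, a wrong output is an $a$-rival for some $a\ge1$. Because of the individual tests, $S\setminus\widehat S$ is disjoint from $X_r$, and hence from every $X_j$.

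Fix an $a$-rival $A$ with $a\ge a_*$. Let $\mathcal E_j(A)$ be the event that $\mathcal H_j$ and $\mathcal G_j$ hold, that $(S\setminus A)\cap X_j=\emptyset$, and that $A$ agrees with $S$ on the random tests of round $j$. If $\xi b_j\ge3\log\log n$, then $a_0=a_*$ in round $j$, and Lemma 1 gives

$$\Pr[\mathcal E_j(A)\mid\text{history before round }j]\le2^{-(1-\eta)ab_j}.$$

The remaining rounds contribute at most $3r\log\log n/\xi=o(\log n)$ to the sum $\sum_jb_j\ge(1+\varepsilon)\log(n/d)$. Multiplying the conditional bounds,

$$\Pr[\mathcal E,\ \widehat S=A]\le\Pr\Big[\bigcap_j\mathcal E_j(A)\Big]\le(n/d)^{-(1+\varepsilon/2)a}.$$

For $a\ge a_*$ there are at most $(e^2(n/d)\log^6n)^a$ rivals. A union bound shows that $\Pr[\mathcal E,\ |S\setminus\widehat S|\ge a_*]\le1/n$ for large $n$. This proves (b).

**Step 4: Small errors.** Suppose $b_r\ge(2+\varepsilon)\log d$, and condition on a history satisfying $\mathcal H_r$. For $i\in S\setminus X_r$, let $N_i$ count the random tests of round $r$ that meet $S$ exactly in $i$. This is a binomial variable with mean

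$$\mu\ge b_rt_r\cdot\tfrac12(2^{1/t_r}-1)\ge\tfrac12b_r\ln2\ge(1+\varepsilon/2)\ln d.$$

Chernoff's bound gives $\Pr[N_i\le\delta\mu]\le e^{-\mu(1-\delta+\delta\ln\delta)}$. This is at most $d^{-1-\varepsilon/4}$ for a small $\delta=\delta(\varepsilon)>0$. So with probability at least $1-d^{-\varepsilon/4}$, every $N_i$ is at least $\delta\ln d$. Fix such columns of $S$.

Let $A$ be an $a$-rival with $1\le a<a_*$ and $(S\setminus A)\cap X_r=\emptyset$. For $A$ to be consistent, $A\setminus S$ must meet at least $a\delta\ln d$ specified tests. It meets each independently with probability at most $a/t_r\le1/\log n$. The probability that some such rival is consistent is at most

$$\sum_{a\ge1}\big((en)^2(\log n)^{-\delta\ln d}\big)^a\le1/n$$

for large $n$. Together with Step 3, this proves (c).

**Step 5: The extra round.** By Step 3 we may assume that at most $k=\lceil a_*\rceil$ malicious users lie outside $\widehat S$. Test the at most $d$ users of $\widehat S$ individually. Also perform $\lceil8k\ln n\rceil=o(d)$ tests, each containing each other user independently with probability $1/(2k)$.

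Each such test clears a given honest user outside $\widehat S$ with probability at least $1/(4k)$. So all of them are cleared with probability at least $1-1/n$, and the uncleared users outside $\widehat S$ are then exactly the malicious ones. This proves (d). The failure probabilities above sum to at most $n^{-c}$. ∎

## Appendix C: Proof of Theorem 2

The advice will have $r$ sparse components. Component $j$ is large enough that the tests affordable in $j$ rounds cannot exploit its sparsity, but small enough to limit the budget for round $j+1$.

Put $\tau_0=0$ and $\tau_{j+1}=\alpha(\tau_j+5\log n)+\beta$. Then

$$\tau_r=(\beta+5\alpha\log n)G_r(\alpha)\le D-3d\le n.$$

In particular $r\le n$.

**The advice.** Let $\mu$ be uniform on the $d$-subsets of $[n]$. A *cell* is the family of $d$-subsets giving prescribed outcomes on a prescribed list of at most $n$ tests. There are at most $2^{n(n+1)}$ cells.

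For $0\le j<r$, put $\zeta_j=2^{-\tau_j}/(4r)$. Let $\mu_j$ be the empirical distribution of $M_j=\lceil8n(n+1)/\zeta_j\rceil$ independent samples from $\mu$. If a cell $E$ has $\mu(E)\ge\zeta_j$, Chernoff's bound gives

$$\Pr[\mu_j(E)<\mu(E)/2]\le e^{-M_j\zeta_j/8}\le e^{-n(n+1)}.$$

We can therefore fix the samples so that

$$\mu(E)\le2\mu_j(E)+\zeta_j\quad\text{for every cell }E.\tag{2}$$

Let $Q=(\mu_0+\dots+\mu_{r-1}+\mu)/(r+1)$. Every $S$ in the support of $\mu_j$ has $\ell(S)\le\log((r+1)M_j)\le\tau_j+5\log n$, and hence

$$\alpha\ell(S)+\beta\le\tau_{j+1}.\tag{3}$$

**The bound.** Call the event in the theorem *failure*. By averaging over the random choices, it suffices to treat a deterministic algorithm. Let $f_j$ and $f$ be its failure probabilities under $\mu_j$ and $\mu$. Let $T_j$ be the number of tests in its first $j$ rounds, and put

$$E_j=\{S:|S|=d,\ T_j\le\tau_j,\ T_{j+1}>\tau_{j+1}\}.$$

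The outcomes of the first $j$ rounds determine $T_{j+1}$, and their possible strings form a prefix-free set. So $E_j$ is a disjoint union of at most $2^{\tau_j}$ cells. By (3), $\mu_j(E_j)\le f_j$. By (2),

$$\mu(E_j)\le2f_j+\frac1{4r}.$$

Since $T_0=\tau_0$, the event $T>\tau_r$ implies one of the $E_j$. Thus $\mu(T>\tau_r)\le2\sum_jf_j+1/4$.

Runs with $T\le\tau_r$ produce at most $2^{\tau_r}$ outputs. Each output is within distance $d/\log n$ of at most $(n+1)^{d/\log n}\le2^{2d}$ sets. As $\binom nd\ge2^D$, the $\mu$-probability of succeeding with $T\le\tau_r$ is at most $2^{-d}\le1/4$. Hence

$$1-f\le2\sum_jf_j+\frac12.$$

The failure probability under $Q$ is therefore

$$\frac{f+\sum_jf_j}{r+1}\ge\frac1{4(r+1)}\ge\frac1{8r}.\qquad∎$$

## Appendix D: Proof of Theorem 3

### D.1 The Algorithm

Put $\lambda=\beta/\alpha$, $\Lambda=3d\log n$ and $\rho=\alpha\Lambda/D=O(\alpha)$. The hypothesis says $\alpha^{r-1}\ge(D/\lambda)^2$. Since $r\ge3$,

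$$\rho^{r-1}\ge(\Lambda/\lambda)^2.\tag{4}$$

Let $L(A)=\lambda+\min\{\ell(A),\log|\mathcal S|\}$ for $A\in\mathcal S$, and $L(A)=\infty$ otherwise. Then $\sum_A2^{-L(A)}\le2^{1-\lambda}\le1/2$.

Start with $X_0=\emptyset$ and $\lambda_0=\lambda$, and write $\gamma_j=d\lambda_j/(\lambda^2\rho^j)$. Round $j+1$ is as follows, with all screens and designs avoiding $X_j$.

1. If $\rho\lambda_j\log\rho\ge d\log n$, perform only a screen of order $k=d$.
2. Otherwise, perform a screen of order $k=\rho\lambda_j/\log n\in[1,d]$. Also perform the design of Lemma 3 with $B=\lceil32\rho\lambda_j\rceil$ for every $t\ge1$ of the form $2^i\gamma_j\lambda_j$ with $0\le i\le\lceil\log\rho\rceil$.
3. If at most $2k$ users outside $X_j$ are uncleared, the round *succeeds*. In the next round, test those users and all of $X_j$ individually, and stop.
4. Otherwise, choose a set $A\in\mathcal S$ of least weight consistent with all tests so far. Put $\lambda_{j+1}=L(A)$ and $X_{j+1}=X_j\cup A$.

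The algorithm is correct whenever it stops, and a round of type 1 always succeeds. The numbers $\lambda_j$ are nondecreasing and at most $L(S)$.

**Invariant.** *After $j$ unsuccessful rounds, every consistent $A'\in\mathcal S$ satisfies $|A'\setminus X_j|\le\gamma_jL(A')$.*

This holds for $j=0$, since $\gamma_0L(A')\ge d$. Suppose it holds for $j$ and that round $j+1$ is unsuccessful. By the screen property, the chosen set $A$ satisfies

$$1\le\rho\lambda_j/\log n<|A\setminus X_j|\le\gamma_j\lambda_{j+1}.\tag{5}$$

Note that $\gamma_{j+1}=\gamma_j\lambda_{j+1}/(\rho\lambda_j)$. If $\lambda_{j+1}>\rho\lambda_j$, then $\gamma_{j+1}>\gamma_j$ and the invariant is inherited.

Otherwise $L(A)\le B/16$, and one of the designs has $\gamma_j\lambda_{j+1}\le t\le2\gamma_j\lambda_{j+1}$. Every consistent $A'\in\mathcal S$ has $L(A')\ge L(A)$, so Lemma 3 gives

$$|A'\setminus X_{j+1}|\le16tL(A')/B\le\gamma_{j+1}L(A').$$

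**Number of rounds.** Suppose the first $r-1$ rounds are unsuccessful. Inequality (5) for round $r-2$ gives $\lambda^2\rho^{r-2}<\Lambda\lambda_{r-2}$. Round $r-1$ was not of type 1, so $\rho\lambda_{r-2}<\Lambda$. Together these contradict (4). Hence the algorithm stops within $r$ rounds.

**Number of tests.** Round $j+1$, if it is not the last, costs $O(\min\{\rho\lambda_j\log\rho,\ d\log n\})$. Also $\lambda_j\le\lambda+\ell(S)$. The last round costs at most $rd$. This proves (a). ∎

### D.2 The Lower Bound

In each round the adversary adds users who are invisible to all earlier tests and who mask many of the current ones. It first adds ever smaller sets, keeping the budget constant, and then ever larger sets, letting the budget grow. These two phases account for the doubling of the number of rounds.

**Parameters.** Put

$$m=r-1,\quad a=4m^2\alpha,\quad b=4\beta,\quad u=\frac d{4m},\quad s=\frac{(1-\theta)\log n}{2m}.$$

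For small enough $c$, the hypothesis gives $a^{m-2}b^2\le(us)^2$, and in particular $b\le us$. For $1\le j\le m$ define

$$s_j=\min\{a^{j-1}b/u,\ s\},\qquad B_1=b,\qquad B_{j+1}=\frac{a^{j-1}b^2}{us_j},\qquad k_j=\lceil B_j/s_j\rceil.$$

Then $s_1=b/u$ and $B_2=b$. For $j\ge2$,

$$B_{j+1}=aB_js_{j-1}/s_j\ge B_j.\tag{6}$$

We claim that $B_j/s_j\le u$ for $j\le m$. For $j=1$ this is an equality. For $j\ge2$ it says $a^{j-2}b^2\le u^2s_{j-1}s_j$. If $s_{j-1}=a^{j-2}b/u$, this follows from $s_j\ge b/u$. Otherwise $s_{j-1}=s_j=s$, and it follows from the hypothesis.

Also $B_j/s_j\ge b/s\ge1$. Consequently $k_j\le2B_j/s_j$, $\sum_jk_j\le d/2$ and $B_j\le us\le n$ for $j\le m$. Moreover $B_{m+1}\le aus=n^{\theta+o(1)}$.

**The advice.** Put $\sigma_0=0$ and $\sigma_j=s_1+\dots+s_j\le ms_j$. Let $F_j$ be the family of Lemma 4 with parameters $(k_j,\lfloor B_j\rfloor-1,\sigma_{j-1})$. Using (6) for $j\ge2$,

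$$\log|F_j|\le3\log n+k_j\sigma_{j-1}\le3\log n+2mB_{j+1}/a.$$

Let $Q$ be the law of $A_1\cup\dots\cup A_J$, where $J$ is uniform on $\{0,\dots,m\}$ and each $A_i$ is uniform on $F_i$, all independently. Every set $S_j=A_1\cup\dots\cup A_j$ with $A_i\in F_i$ satisfies

$$\ell(S_j)\le\log(m+1)+3m\log n+2m^2B_{j+1}/a.$$

Since $\alpha\log n=o(\beta)$ and $B_{j+1}\ge4\beta$, for large $n$ we get

$$\alpha\ell(S_j)+\beta\le B_{j+1}-2.\tag{7}$$

**The adversary.** Suppose that a deterministic algorithm meets the guarantee. For $j\le m$ we construct sets $S_j$ as above and sets $U_j$ with $|U_j|\ge n2^{-\sigma_j}$. They will have the property that, for every $R\subseteq U_j$, the set $S_j\cup R$ gives the same outcomes as $S_j$ on the first $j$ rounds of the run on $S_j$.

Start with $S_0=\emptyset$ and $U_0=[n]$. Given $S_j$ and $U_j$ with $j<m$, consider round $j+1$ of the run on $S_j$. By (7) it has at most $\lfloor B_{j+1}\rfloor-1$ tests. Lemma 4 supplies $A_{j+1}\in F_{j+1}$ inside $U_j$ such that $U_{j+1}:=(U_j)_{A_{j+1}}$ has size at least $2^{-s_{j+1}}|U_j|$.

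Adding users of $U_j$ changes nothing in the first $j$ rounds. In round $j+1$, every test meeting $U_{j+1}$ already meets $A_{j+1}$. This completes the induction.

**The last round.** We now have $|S_m|\le d/2$ and $|U_m|\ge n^{(1+\theta)/2}$. The last round must distinguish all sets $S_m\cup R$ with $R\subseteq U_m\setminus S_m$ and $|R|\le\lfloor d/2\rfloor$.

Put $N=|U_m\setminus S_m|$ and $k=\lfloor d/2\rfloor-1$. On these $N$ users, the last round must be $k$-disjunct: for any user and any $k$ others, some test contains that user and none of the others. Bassalygo's bound (see [14]) states that a $k$-disjunct design on $N>k$ users has at least $\min\{N,\binom{k+2}2\}$ tests.

The last round therefore has $\Omega(\min\{n^{(1+\theta)/2},n^{2\theta}\})$ tests. By (7), it has at most $B_{m+1}\le n^{\theta+o(1)}$. This is a contradiction for large $n$, which proves (b). ∎
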